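# Maximal Information per Retrieval Step in Noisy Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random patterns and many synapses per neuron, one update of a threshold network without self-couplings, started from a random cue of correlation $\rho<1$, is shown to retrieve at most $-\frac12\log_2(1-\rho^2)$ bits per synapse. This holds for all couplings, loadings and pattern activities. The bound is reached in the sparse limit, with a self-controlled threshold. For sparse output, the exact trade-off between the information and the recalled fraction of a pattern is obtained. With unreliable transmission, the same law bounds every time step of extremely diluted networks with local, pattern-symmetric learning, and it can be approached at all depths of layered ones.

---

A network of threshold neurons holds many more patterns when only a small fraction $a$ of the neurons is active in each. The optimal loading for error-free storage grows like $1/(2a|\ln a|)$ [1], and the covariance rule reaches this value with few errors [2]. This amounts to $1/(2\ln2)\approx0.72$ bit per synapse [3], against 2 bits for unbiased patterns [4]. At these limits no room is left for noise in the cue.

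Large basins of attraction require a regulated activity [5]. Dominguez and Bollé [6] let the network regulate itself, through a threshold equal to $\sqrt{-2\ln a}$ times the current standard deviation of the noise in the local field. They measured retrieval by the mutual information between a neuron and its pattern bit, and concluded that such self-control makes both the information and the basins maximal. Their comparison was with fixed thresholds, for the covariance rule only.

Optimal couplings for noisy cues have been studied with replicas [7]. Brunel, Nadal and Toulouse [8] investigated the information in a perceptron that makes errors, and treated a finite stability in a range of loadings above capacity. For error-free linear memories, a sharp capacity of half a nat per weight was established recently [9]. The closest rigorous work that allows errors is by Montanari and Zhou [10], who bound the relative entropy of projections of Gaussian data up to unspecified constants. A synapse has also been modelled directly as a Gaussian channel [11], without requiring that a threshold neuron do the decoding.

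This leaves a basic question. If the cue has a given quality, how much information can a synapse deliver, when the learning rule, the threshold, the loading and the activity are all free?

In this Letter we answer it for one step of the dynamics. The maximum is Shannon's capacity of a Gaussian channel with the correlation $\rho$ of the cue, $-\frac12\ln(1-\rho^2)$ nats. The model of [6] gives the first term, $\rho^2/2$, of this expression, and we prove that this is optimal among sparse outputs that recall a fixed fraction of the pattern. The remainder is gained by recalling less of each of many more patterns. We then extend the law to later times in diluted networks with noisy transmission.

The neurons $\sigma_{i,t}\in\{0,1\}$ evolve in parallel,

$$\sigma_{i,t+1}=\Theta\Big(\sum_{j\ne i}J_{ij}\sigma_{j,t}-\theta_{i,t}\Big),\tag{1}$$

with $\Theta(0)=0$. Each has $C$ inputs, and for now the architecture is arbitrary. There are $p$ patterns, made of independent bits $\xi_i^\mu$ of mean $a$. We let $C\to\infty$ with $p/C\to\alpha$ and all other parameters fixed. "With high probability" (w.h.p.) refers to this limit.

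Fix a site. Write $y^\mu$ for its pattern bits, which we call labels, $x_j^\mu$ for the pattern bits of its inputs, and $w_j$ for its couplings. A cue for pattern $\mu$ consists of independent bits $s_j$, equal to 1 with probability $m_0$ if $x_j^\mu=1$ and with probability $\gamma_0<m_0$ otherwise. Put $M_0=m_0-\gamma_0$. The activity of the cue is $q_0=\gamma_0+aM_0$, and its correlation with the pattern is

$$\rho=M_0\sqrt{\frac{a(1-a)}{q_0(1-q_0)}}.\tag{2}$$

We assume $0<\rho<1$. For $q_0=a$ this is the initial overlap $M_0$ of [6].

By a *neuron* we mean a pair $(w,\theta)$, with output $\sigma=\Theta(w\cdot s-\theta)$. It may depend in any way on the stored patterns and on $m_0,q_0$, but not on which pattern is cued or on the realization of the cue. With the patterns fixed, draw $\mu$ uniformly and then a cue, and set $y=y^\mu$. The overlap, the activity and the information per synapse, in nats, are

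$$m=P(\sigma=1\mid y=1),\qquad q=P(\sigma=1),\qquad i=\frac pC\,I(\sigma;y).\tag{3}$$

Let $d(u\|v)$ be the relative entropy of two bits with means $u$ and $v$. It is at least $u[\ln(u/v)-1]$, and at least $(\sqrt u-\sqrt v)^2$. For $q\le\min(m,\frac12)$,

$$am[\ln(m/q)-1]\le I\le am[\ln(m/q)+2],\tag{4}$$

where at finite $C$ the symbol $a$ stands for the frequency of $y=1$. Indeed, $I=a\,d(m\|q)+(1-a)d(\gamma\|q)$ with $\gamma=P(\sigma=1\mid y=0)$. The first term is at most $am\ln(m/q)$, and the second at most $(1-a)(q-\gamma)/(1-q)\le2am$.

**Theorem 1.** *For every $a$, $\alpha$, cue of correlation $\rho<1$, and $\varepsilon>0$, w.h.p. all neurons satisfy $i\le i_S(\rho)+\varepsilon$, where*

$$i_S(\rho)=-\tfrac12\ln(1-\rho^2).\tag{5}$$

By convexity, the bound also holds for the information computed from site-averaged order parameters, as in [6].

To describe how it is reached, define for $1\le\lambda\le1/(1-\rho^2)$ the increasing functions

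$$\nu_\lambda=\frac{\lambda-1-\ln\lambda}{\rho^2\lambda},\qquad i_\lambda=\tfrac12\rho^2\lambda(1-\nu_\lambda).\tag{6}$$

At the lower end $\nu_1=0$ and $i_1=\rho^2/2$. At the upper end $i_\lambda=i_S(\rho)$.

**Theorem 2.** *Fix $\rho<1$, $\lambda$ as above, and $\varepsilon>0$.*

*(a) There is $\delta>0$ such that, for every $a$, $\alpha$ and cue of correlation $\rho$, w.h.p. all neurons with $q\le\delta$ and $m\ge q^{\nu_\lambda+\delta}$ satisfy $i\le i_\lambda+\varepsilon$.*

*(b) For every $\delta>0$ and every sufficiently small $a$, there are a loading $\alpha$ and a learning rule such that, for every cue of correlation $\rho$ and large $C$,*

$$q\le\delta,\qquad m\ge q^{\nu_\lambda+\delta},\qquad i\ge i_\lambda-\varepsilon$$

*with probability at least $1-\varepsilon$. The neuron is self-controlled: it fires when*

$$\sum_jw_j(s_j-q_0)>c\,\sqrt{q_0(1-q_0)}\,\|w\|,\qquad c=\sqrt{-2\ln q_*},\tag{7}$$

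*where $q_*$ is the intended output activity.*

Thus (5) is the exact maximum. For $q_0=a\to0$ and $\alpha a|\ln a|$ just below $\rho^2/2$, the evolution equations of [6] give $m\to1$ and $i$ close to $\rho^2/2$ after one step. By part (a) with $\lambda=1$, no couplings do better as long as $m$ stays positive and $q\to0$. Without this restriction the gain can be large. At $\rho^2=0.9$ the maximum is 1.66 bits instead of 0.65, and it exceeds 2 bits for $\rho^2>15/16$.

For later times we take an extremely diluted asymmetric network, recurrent or layered. Its size is sent to infinity first, so that the ancestors of a site form a tree. In the layered case $t$ numbers the layers, and each layer has its own pattern bits. The initial state is pattern $\mu$. At every step, each synapse independently delivers a spike with probability $r<1$ if its input is active, and with probability $\gamma_0\in(0,r)$ if it is silent.

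Call a learning rule *local* if the couplings and thresholds of a site depend only on the pattern bits and private random numbers of that site and of its ancestors, up to some finite depth. Call it *symmetric* if relabelling the patterns leaves the joint law of the couplings and thresholds unchanged. Thresholds may depend on $t$. Let $i(t)$ be the expectation of (3) for the output at time $t$.

**Theorem 3.** *(a) In either architecture, for all $a$, $\alpha$, $\gamma_0$ and $t\ge1$, every local symmetric rule satisfies $\limsup_{C\to\infty}i(t)\le-\frac12\ln(1-r)$.*

*(b) Let $\varepsilon>0$ and let $a$ be sufficiently small. In the layered network there are a loading $\alpha$ and a local symmetric rule with thresholds (7) such that, for sufficiently small $\gamma_0$ and large $C$, $i(t)\ge-\frac12\ln(1-r)-\varepsilon$ for all $t\ge1$ simultaneously.*

We begin with the upper bounds. The idea is that noise in the cue acts like Gaussian noise on the couplings.

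Only a weak property of the inputs is needed, so we treat them as fixed. Let $v(x)$ be the variance of a cue bit given the input bit $x$. Suppose there are numbers $b_j\in[0,1]$ and a constant $K$ such that, with $v_j=(1-b_j)v(0)+b_jv(1)$,

$$\begin{gathered}v_j\ge1/K,\qquad(1-\rho^2)M_0^2\,b_j(1-b_j)\le\rho^2v_j,\\ \frac1p\sum_\mu\Big(\sum_ju_j(x_j^\mu-b_j)\Big)^2\le K\|u\|^2\quad\text{for all }u\in\mathbb R^C.\end{gathered}\tag{8}$$

The second condition says that a bit of mean $b_j$ has correlation at most $\rho$ with its cue. For independent patterns, (8) holds w.h.p. with $b_j=a$, by the standard norm bound for random matrices [12]. Put

$$z_j^\mu=\frac{\sqrt{1-\rho^2}}{\rho}\,\frac{M_0(x_j^\mu-b_j)}{\sqrt{v_j}}.$$

For independent patterns this is the standardized pattern bit.

Let $n=\lceil\sqrt C\rceil$. A *Gaussian neuron of correlation* $\tau\in(0,1)$ fires when

$$\sum_{j\in H}w_js_j+w_0\Big(\tau\,\omega\cdot z^\mu+\sqrt{1-\tau^2}\,G\Big)>\theta.\tag{9}$$

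Here $H$ is a set of $n$ inputs, $w_0\ge0$, and $G$ is an independent standard normal variable. The vector $\omega$ is a unit vector supported off $H$, with $|\omega_j|\le n^{-1/4}$. The next proof uses the change of measure of PAC-Bayesian learning theory [13].

**Lemma 1.** *Assume (8), let the labels be independent bits of mean $a$, and fix $\tau$ and $\varepsilon>0$. Outside an event whose probability is exponentially small in $C$, all Gaussian neurons of correlation $\tau$ have $i\le i_S(\tau)+\varepsilon$.*

*Proof.* For a bit, $(x-b)^2=b(1-b)+(1-2b)(x-b)$. By (8), $\|z^\mu\|^2$ is therefore at most $C$ plus a term whose mean square over $\mu$ is $O(C)$. Hence $\|z^\mu\|^2\le C':=C+C^{3/4}$ for all but $o(p)$ patterns. Set $z^\mu=0$ for the exceptions. This changes $i$ by $o(1)$, because $I$ is a uniformly continuous function of the joint law.

Independently of the labels, draw a cue $s^\mu$ for each pattern, a vector $W\sim\mathcal N(0,\mathbb 1/C')$ in $\mathbb R^C$, and centred normal variables $e_\mu$ of variance $(1-\tau^2)(1-\|z^\mu\|^2/C')$. Call their joint law $\Pi$, and put $U_\mu=W\cdot z^\mu+e_\mu$. As $H$, the weights and $\theta$ vary, the conditions

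$$\sum_{j\in H}w_js_j^\mu+w_0U_\mu>\theta$$

split the patterns in at most $C^n(p+1)^{n+2}=e^{o(C)}$ ways [4]. Let $\Psi$ be $p$ times the largest empirical mutual information between such a split and the labels.

For a fixed split, with part sizes $p_1,p_2$ and label frequencies $a_1,a_2$, this quantity is at most $p_1d(a_1\|a)+p_2d(a_2\|a)$. Each value of $a_l$ has probability at most $e^{-p_ld(a_l\|a)}$. So the exponential of this sum has mean at most $(p+1)^2$, and $E_yE_\Pi e^\Psi\le e^{o(C)}$. By Markov's inequality, $\ln E_\Pi e^\Psi\le\varepsilon C/2$ outside an exponentially unlikely set of labels.

Fix labels outside that set, and any Gaussian neuron. Let $\Pi'$ be $\Pi$ with the law of $W$ replaced by $\mathcal N(\tau\omega,(1-\tau^2)\mathbb 1/C')$. Its relative entropy is

$$D(\Pi'\|\Pi)=\tfrac12\big[(C'-C)\tau^2-C\ln(1-\tau^2)\big]=C\,i_S(\tau)+o(C).$$

Under $\Pi'$, each $U_\mu$ has the law of the bracket in (9). The joint law of $(y,\sigma)$ is thus an average of empirical laws, all with the same marginal for $y$. Convexity of $I$ and the entropy inequality give

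$$pI\le E_{\Pi'}\Psi\le D(\Pi'\|\Pi)+\ln E_\Pi e^\Psi.\qquad\blacksquare$$

Arbitrary couplings need not produce a Gaussian field. We handle this by separating the largest ones, as in Servedio's analysis of threshold functions [14].

**Lemma 2.** *Assume (8). For every neuron there is a Gaussian neuron of correlation $\rho$ such that the absolute difference of their firing probabilities, averaged over $\mu$, is $o(1)$ uniformly in $(w,\theta)$.*

*Proof.* Put $w'_j=w_j\sqrt{v_j}$. Let $H$ index the $n$ largest $|w'_j|$, let $h$ be the smallest of these, and let $T$ be the complement of $H$. Up to a constant, which we absorb in $\theta$, the field from $T$ is

$$M_0\sum_{j\in T}w_j(x_j^\mu-b_j)+\sum_{j\in T}w_j\big(s_j-E[s_j\mid x_j^\mu]\big).$$

Suppose first that $\|w'_T\|>n^{1/4}h$, and take $\omega=w'_T/\|w'_T\|$. After division by $\|w'_T\|$, the first term is $\rho\,\omega\cdot z^\mu/\sqrt{1-\rho^2}$. The second is a sum of independent centred terms of size $O(n^{-1/4})$, with variance

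$$1+[v(1)-v(0)]\sum_j\omega_j^2(x_j^\mu-b_j)/v_j.$$

By (8), the deviation of this variance from 1 has mean square $O(\sum_j\omega_j^4)=O(n^{-1/2})$. For all but $o(p)$ patterns, the Berry–Esseen theorem lets us replace the sum by $G$. This gives (9) with $w_0=\|w'_T\|/\sqrt{1-\rho^2}$.

Suppose next that $\|w'_T\|\le n^{1/4}h$. We show that the field from $T$ can be dropped, so that $w_0=0$ works. If $h=0$ this field vanishes. Otherwise its mean square is $O(n^{1/2}h^2)$ by (8), so it exceeds $n^{3/8}h$ in modulus with probability $O(n^{-1/4})$.

Again by (8), $\sum_{j\in H}v(x_j^\mu)\ge n/(2K)$ for all but $o(p)$ patterns. Also $|w_j|\ge h$ on $H$. The Kolmogorov–Rogozin inequality [15] states that such a sum $\sum_Hw_js_j$ falls in any interval of length $h/2$ with probability $O([\sum_H\operatorname{Var}s_j]^{-1/2})$. It therefore lies within $n^{3/8}h$ of the threshold with probability $O(n^{-1/8})$. ∎

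Lemmas 1 and 2 together prove Theorem 1.

*Proof of Theorem 3(a).* Run the dynamics once from each pattern, and let $x_j^\mu$ be the state of input $j$ at time $t-1$. The rule is local and the ancestors form a tree, so the columns $(x_j^\mu)_\mu$ are independent of each other and of the labels. By symmetry each column is exchangeable.

Let $b_j$ be the mean of column $j$. Given $b_j$, its entries are negatively associated [16]. Separating the positive and negative parts of $u\in\mathbb R^p$ and using the Cauchy–Schwarz inequality gives

$$E\exp\sum_\mu u_\mu(x_j^\mu-b_j)\le e^{\|u\|^2/4}.$$

The net argument for independent subgaussian columns [12] then gives the last condition of (8) w.h.p.

The first condition holds because $0<\gamma_0<r<1$. For the second, an input of mean $b$ has $q_0\ge M_0b$ and $1-q_0\ge(1-b)(1-\gamma_0)$. Its squared correlation with the delivered spike is thus at most $M_0/(1-\gamma_0)\le r$.

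So both lemmas apply with $\rho=\sqrt r$, uniformly in the couplings. Averaging the joint law of $(y,\sigma)$ over the runs can only lower the information. Finally, $i\le(p/C)\ln2$ is bounded, so the bound passes to the expectation. ∎

*Proof of Theorem 2(a).* By Theorem 1 and continuity we may take $1<\lambda<1/(1-\rho^2)$. For a Gaussian neuron define

$$g=P\Big(\sum_{j\in H}w_js_j+w_0G>\theta\Big),$$

with independent bits $s_j$ of mean $q_0$. By the central limit theorem this is, up to $o(1)$, its firing probability on a fresh pattern. We claim that w.h.p. the triples $(m,q,g)$ of all Gaussian neurons of correlation $\tau$ lie within $o(1)$ of the closed set

$$\alpha\,d(q\|g)\le i_S(\tau),\qquad a\alpha\,d(m\|g)\le i_S(\tau).\tag{10}$$

For the first inequality, append $Lp$ fresh patterns, shuffle, and give a new label 1 to the old patterns only. The new labels are independent bits of mean $1/(L+1)$ conditioned on their sum. The conditioning event has probability at least $1/((L+1)p+1)$, so Lemma 1 still applies. A neuron chosen from the old data fires on the fresh patterns at rate $g+o(1)$. Therefore

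$$\alpha\,d\Big(q\,\Big\|\,\frac{q+Lg}{L+1}+o(1)\Big)\le i_S(\tau)+o(1).$$

Let $L\to\infty$ and use the lower semicontinuity of $d$. The same argument, applied to the patterns with $y=1$, gives the second inequality.

By Lemma 2 and compactness, it suffices to bound $i$ at limit points of Gaussian neurons of correlation $\rho$, where (10) holds exactly. We may assume $i\ge\rho^2/2$. We may also assume $w_0>0$, since otherwise Lemma 1 applies with arbitrarily small $\tau$.

Put $\ell=\ln(1/q)$ and $m=q^\nu$, so that $0\le\nu\le\nu_\lambda+\delta$. The entropy of the output gives $i\le\alpha q(\ell+1)$. Together with (10), this yields

$$g\le2q+2i_S(\rho)/\alpha=O(q\ell).$$

Here and below, constants do not depend on $a$ or $\alpha$.

We now add noise to the neuron. Write (9) as $U>\vartheta$, where $U$ is the bracket and $\vartheta$ is an affine function of the cue bits in $H$. Let $\tau^2=1-1/\lambda<\rho^2$, and let $G'$ be another independent standard normal variable. For $K_1>0$, the condition

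$$(\tau/\rho)U+\sqrt{1-\tau^2/\rho^2}\,G'>(\tau/\rho)\vartheta-K_1$$

defines a Gaussian neuron of correlation $\tau$. Its overlap is $m'\ge\Phi(K_1)m$, where $\Phi=1-\bar\Phi$ is the normal distribution function.

Choose $\zeta$ with $\nu_\lambda<\zeta<\tau^2/\rho^2$. This is possible because $\tau^2/\rho^2-\nu_\lambda=\ln\lambda/(\rho^2\lambda)$. The ratio $\bar\Phi(\tau u/\rho-K_1)/\bar\Phi(u)^\zeta$ is bounded in $u$. Since $g=E\bar\Phi(\vartheta)$, Jensen's inequality bounds the fresh-pattern rate of the new neuron by $g'=O(g^\zeta)$.

For small $\delta$, the second inequality of (10) for the new neuron now gives

$$a\alpha\,\Phi(K_1)\,m\,\big[(\zeta-\nu)\ell-O(\ln\ell)\big]\le i_S(\tau).$$

By (4), $i\le a\alpha m[(1-\nu)\ell+2]$. The ratio $(1-\nu)/(\zeta-\nu)$ increases with $\nu$. Take $K_1$ large, $\zeta$ close to $\tau^2/\rho^2$, and then $\delta$ small. We obtain

$$i\le\frac{(1-\nu_\lambda)\,i_S(\tau)}{\tau^2/\rho^2-\nu_\lambda}+\frac\varepsilon2=i_\lambda+\frac\varepsilon2.\qquad\blacksquare$$

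We turn to the construction, and first give the count behind it. A neuron learns only $k\approx\kappa C$ of the patterns in which it is active, one out of each group of $B$. It selects them so that its Hebbian couplings have $\lambda$ times their usual variance. This uses up a freedom of choice $\kappa\ln B=\frac12(\lambda-1-\ln\lambda)$.

In return, the signal-to-noise ratio becomes $\rho\sqrt{\lambda/\kappa}$. It must exceed the self-control constant $c\approx\sqrt{2\ln(B/a)}$. The information is then

$$\kappa|\ln a|\approx\tfrac12\rho^2\lambda-\kappa\ln B=i_\lambda.$$

The main task is to prove that such a selection exists.

**Lemma 3.** *Fix $\rho$, $\lambda$ and $\varepsilon>0$. For every sufficiently small $a$ there are $\kappa$, $\alpha$ and an integer $B$, with*

$$q_*:=\frac\kappa\alpha=\frac a{2B},\qquad\kappa|\ln a|\ge i_\lambda-\varepsilon,\qquad\ln(2B)\le(\nu_\lambda+\varepsilon)|\ln q_*|,$$

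*for which the following holds. Let the input columns be independent of each other and of the labels. Suppose that they all consist of independent bits of mean $b\in(0,1)$, or that they are all uniform among vectors with a prescribed number of ones, of density tending to $b$.*

*Then, for large $C$, a randomized symmetric rule produces couplings $w$ and a set $A$ of $k=\lfloor\kappa C\rfloor$ patterns. W.h.p. $y^\mu=1$ on $A$. For every cue of correlation at least $\rho$ with the inputs, the expected number of patterns on which the output (7) differs from the indicator of $A$ is at most $\varepsilon k$.*

*Proof.* We take $C\to\infty$ and then $a\to0$. The bounds left after the first limit will not depend on $b$ or on the cue. For fixed $b$, a correlation of at least $\rho$ keeps $q_0$ away from 0 and 1, so the normal approximations are uniform in the cue. In the second ensemble, $b$ denotes the exact density at finite $C$. A tilde denotes a standardized bit.

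*Parameters.* Let $\chi(Z)$ be $Z$ clipped to $[-R,R]$, and put $\varphi=\exp[\frac12(1-1/\lambda)\chi^2]$. Let $\langle\cdot\rangle$ be the standard normal law reweighted by $\varphi$, and let $D_R$ be its relative entropy with respect to the standard normal law. Put $\beta=\langle Z\chi\rangle/\langle\chi^2\rangle^{1/2}$. By dominated convergence, $\beta^2\to\lambda$ and $D_R\to\frac12(\lambda-1-\ln\lambda)$ as $R\to\infty$.

Choose $i_*<i_\lambda$ close to $i_\lambda$, then $R$ large and $\eta>0$ small, so that

$$i_*+D_R+\eta<\tfrac12\rho^2\beta^2.\tag{11}$$

Set

$$\kappa=i_*/|\ln a|,\qquad B=\lceil e^{(D_R+\eta)/\kappa}\rceil,\qquad\alpha=2\kappa B/a.$$

The stated relations then hold for small $a$. Moreover $\kappa\to0$, and $\kappa c^2/2$ tends to the left side of (11).

*Selection.* W.h.p. at least $kB$ patterns have $y=1$. If not, put $w=0$ and choose $A$ at random. Otherwise pick $kB$ of them at random as *candidates*, and arrange them at random in $k$ groups of $B$.

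Let $P$ be the law of a $kB\times C$ matrix of independent bits of mean $b$, with one row for each candidate. Let $P_0$ be the law of $k$ such bits, put $Z=k^{-1/2}\sum_l\tilde x_l$, and let $Q_0\propto\varphi(Z)P_0$. By the central limit theorem, $C\,D(Q_0\|P_0)\le k\ln B$ for large $C$.

Define a planted law $Q$ as follows. Choose $A$ uniformly, with one row from each group. Draw the columns of the rows in $A$ independently from $Q_0$, and all other rows as under $P$. We show that

$$D(Q\|P)\le k+R^2\sqrt{kC}.\tag{12}$$

The density of $Q$ is $B^{-k}\sum_{A'}f_{A'}$, where $f_{A'}$ is the density given the choice $A'$. Condition on the planted set $A$ and on its rows. Averaging $f_{A'}$ over the other rows gives $f_{A\cap A'}$, the marginal density of the shared rows. For $T\subseteq A$, the fraction of choices $A'$ with $A\cap A'=T$ is at most $B^{-|T|}$. Jensen's inequality therefore gives

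$$D(Q\|P)\le k\ln2+E\max_{T\subseteq A}\big(\ln f_T-|T|\ln B\big).$$

Let $D_l$ be the relative entropy of $l$ coordinates of $Q_0$ with respect to the product law. By the chain rule, convexity and exchangeability, $D_{l+1}-D_l$ increases with $l$. Hence $D_l\le lD_k/k$, which is Han's inequality [17], and

$$E\ln f_T=CD_{|T|}\le|T|\ln B.$$

Each $\ln f_T$ is a sum of $C$ independent terms with range at most $R^2/2$. By Hoeffding's lemma, the expected maximum of the $2^k$ centred sums is at most $R^2\sqrt{kC}$. This proves (12).

We now transfer the planted set to the actual patterns. This step is in the spirit of Frieze's use of concentration to repair a weak second-moment bound [18]. Marton's inequality [19] states that if $P$ is a product of $C$ factors, then any $Q$ can be coupled to it so that on average at most $\sqrt{C\,D(Q\|P)/2}$ factors differ. Here the factors are the columns.

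In the second input ensemble, the candidate part of a column is within total variation distance $2kB/p=a+o(1)$ of independent bits [20]. We first couple it to such bits. In both ensembles, we can therefore draw a planted matrix and its set $A$, given only the actual candidate rows, so that the two matrices agree outside a set $V$ of columns with

$$E|V|\le\delta_1C,\qquad\delta_1=2a+\sqrt{\kappa+R^2\sqrt\kappa}\to0.$$

*Couplings.* Put

$$w_j=\chi\Big(k^{-1/2}\sum_{\mu\in A}\tilde x_j^\mu\Big)\quad(j\notin V),\qquad w_j=0\quad(j\in V).\tag{13}$$

This is a clipped Hebb rule on $A$, with a small fraction of the synapses removed. Since $w$ vanishes on $V$, the fields of all candidates may be computed in the planted matrix.

In probability, $\|w\|^2/C\to\langle\chi^2\rangle$. If this ratio is below $\langle\chi^2\rangle/2$, reset $w$ to 0, so that the neuron is silent. Every nonzero $w$ then has $\max_j|w_j|/\|w\|=O(C^{-1/2})$.

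*Patterns in $A$.* Let $Y$ be the standardized $k\times C$ planted submatrix, and let $w^0_j=\chi(Z_j)$ be its couplings before the removal of $V$. Constants may now depend on $R$.

The vector $Yw^0$ is a sum of $C$ independent vectors. By exchangeability, each coordinate has mean $C(\langle Z\chi\rangle+o(1))/\sqrt k$, which is of order $\sqrt{C/\kappa}$. Its variance is $O(C)$, because $Q_0\le e^{R^2/2}P_0$.

By the same domination and rejection sampling, $Y$ can w.h.p. be realized as a submatrix of a $k\times\lceil2e^{R^2/2}C\rceil$ matrix of independent standardized bits. The norm of such a matrix is asymptotically the sum of the square roots of its dimensions [21]. Hence w.h.p.

$$k^{-1}\|Y(w^0-w)\|^2=O(C|V|/k),$$

which is negligible compared with $C/\kappa$. For a uniformly chosen $\mu\in A$ it follows that $\sqrt\kappa\,w\cdot\tilde x^\mu/\|w\|\to\beta$ in probability.

Let the cue have correlation $\rho'\ge\rho$. Then $E[\tilde s_j\mid x_j]=\rho'\tilde x_j$, and the remainder $w\cdot(\tilde s-\rho'\tilde x^\mu)$ has mean square at most $R^2e^{R^2/2}C$. Thus $\sqrt\kappa\,w\cdot\tilde s/\|w\|-\rho'\beta\to0$ in probability. By (11), $\rho\beta$ exceeds the limit of $\sqrt\kappa\,c$, so the neuron fires with probability tending to 1.

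*Other candidates.* Condition on $A$ and its planted rows. The other $k(B-1)$ rows of the planted matrix are independent, and $w$ depends on them only through $V$. The sum of their mutual informations with $V$ is therefore at most the entropy of $V$. This is at most $Ch_2(\delta_1)$, where $h_2$ is the binary entropy.

A row independent of $V$ would make the neuron fire with probability at most $\bar\Phi(c)+o(1)\le q_*$. Let $f$ be the actual mean firing probability on these rows. If $f\ge q_*$, data processing and convexity give

$$k(B-1)\,d(f\|q_*)\le Ch_2(\delta_1).$$

If $f\ge\varepsilon/(3B)$, then $f/q_*\ge2\varepsilon/(3a)$, and the left side is at least $(\varepsilon i_*/6-o(1))C$. This is impossible, since $h_2(\delta_1)\to0$. These candidates thus cause at most $\varepsilon k/3$ errors on average.

*Remaining patterns.* In the first ensemble they are independent of $w$, so the neuron fires on each with probability at most $\bar\Phi(c)+o(1)$.

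In the second ensemble, condition on the candidate rows. A remaining row then has independent entries with means $b'_j$, and $\max_j|b'_j-b|\to0$ in probability. The hypergeometric variance and the law of large numbers give

$$\sum_j\frac{(b'_j-b)^2}{b(1-b)}\to\frac{a}{\alpha(2-a)}<\frac a\alpha.$$

By the Cauchy–Schwarz inequality, the normalized field has mean at most $\sqrt{a/\alpha}$. Its variance is $1+o(1)$, so the firing probability is at most $\bar\Phi(c-\sqrt{a/\alpha})+o(1)$.

Since $c\sqrt{a/\alpha}\to0$, both bounds are $O(q_*/c)$. These patterns cause $O(k/c)$ errors on average, and $c\to\infty$. Adding the three contributions proves the lemma. ∎

*Proof of Theorem 2(b).* Apply Lemma 3 with $b=a$ and a small tolerance $\varepsilon'$. With probability at least $1-\sqrt{\varepsilon'}-o(1)$, the labels equal 1 on $A$ and the number of errors, averaged over the cue, is at most $\sqrt{\varepsilon'}k$. On this event $q/q_*$ and $2Bm$ are both $1+O(\sqrt{\varepsilon'})$. So $q\le\delta$ and $m\ge q^{\nu_\lambda+\delta}$ for small $\varepsilon'$ and $a$. By (4),

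$$i\ge(1-\sqrt{\varepsilon'})\,\kappa\,(|\ln a|-2)-o(1),\tag{14}$$

which exceeds $i_\lambda-\varepsilon$. ∎

*Proof of Theorem 3(b).* Choose $\rho^2<r$ close to $r$, and $\lambda=1/(1-\rho^2)$. Apply Lemma 3 with a small tolerance $\varepsilon'$, and let $\gamma_0\le\varepsilon'q_*$. A site in the first layer learns from the pattern bits of its parents. Every later site learns from the indicators of the sets $A$ of its parents. By symmetry and the tree structure, these are independent uniform sets of size $k$. In (7), $q_0$ is the mean activity delivered by the previous layer.

We show by induction that the error bound of Lemma 3 holds in every layer. In the first layer the squared correlation of the cue is at least $(r-\gamma_0)^2a(1-a)/(ra+\gamma_0)$, which exceeds $\rho^2$.

Suppose the bound holds for the parents of a site. Given their sets $A_j$, the spikes they deliver for pattern $\mu$ are independent of each other and of the site's own couplings. By symmetry, the probability of a spike depends only on whether $\mu\in A_j$. It lies between $r(1-\varepsilon')$ and $r$ if so, and is at most $3\varepsilon'q_*$ if not. These spikes therefore form a cue with squared correlation at least $r-O(\varepsilon'+q_*)\ge\rho^2$, and Lemma 3 applies again.

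Only two input ensembles occur, and the lemma is uniform in the cue. The required size of $C$ is therefore independent of $t$. In every layer, (14) holds with probability at least $1-\sqrt{\varepsilon'}-o(1)$, which gives the bound on $i(t)$. ∎

In conclusion, the largest information that a threshold neuron can extract per synapse, in one step and from a random cue of correlation $\rho<1$, is $-\frac12\ln(1-\rho^2)$. Self-control suffices along the whole optimal curve (6), provided its constant is set by the activity of the recalled state. The covariance rule sits at the end of the curve where recall is complete. For sparse output, any gain over it forces the recalled fraction to vanish.

Two questions remain open. Our selection of patterns is an existence result, and we give no efficient algorithm for it. And although Theorem 3(a) bounds the recurrent diluted network at every time, we have shown that the bound is approached at late times only in the layered network.
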